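# Lower Bounds for On-Line Learning of Two Halfspaces with Polytopes as Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line learning of an intersection of two halfspaces over the $d$-dimensional Boolean cube is studied for learners that have unlimited computing power and may propose intersections of many halfspaces. Every such learner needs $2^{\Omega(d^{1/9})}$ queries or hypotheses with $2^{\Omega(d^{1/9})}$ halfspaces, even if it also asks membership queries. The targets in this bound have unrestricted weights. Without membership queries the exponent improves to $1/7$, and the targets can be intersections of two majority gates. For two parallel halfspaces with unrestricted weights, a weaker bound that still exceeds every quasi-polynomial holds with membership queries. No complexity assumption is used.

**Keywords.** on-line learning, membership queries, intersections of halfspaces, polytopes, certificates

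## 1. Introduction

This article asks whether additional halfspaces in the hypotheses make it possible to learn an intersection of two halfspaces from few mistakes. In the language of neural networks, the target is an AND of two threshold gates, and the learner may train an AND of many more.

We use the model of Angluin (1988), with notation adapted from Maass and Turán (1994a). The environment fixes a target $C_T$ from a known class $\mathcal C$ of subsets of $X^d:=\{-1,1\}^d$. The learner proposes hypotheses $H\subseteq X^d$. As long as $H\ne C_T$, it receives a *counterexample* from $H\triangle C_T$, chosen by the environment. In a stronger model the learner may also ask *membership queries* "$x\in C_T$?". Each counterexample and each membership query counts as one *step*. Computation is free.

A halfspace is a set $\{x\mid h(x)\ge 0\}$, where $h$ is an affine function with arbitrary real coefficients. We consider the classes

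$$
\begin{aligned}
k\text{-HALFSPACE}^d&:=\{X^d\cap F_1\cap\dots\cap F_k\mid F_1,\dots,F_k\text{ are halfspaces}\},\\
\text{2-MAJORITY}^d&:=\{\{x\in X^d\mid \langle w,x\rangle\ge0,\ \langle w',x\rangle\ge0\}\mid w,w'\in\{-1,0,1\}^d\},\\
\text{SLAB}^d&:=\{\{x\in X^d\mid a\le\langle w,x\rangle\le b\}\mid w\in\mathbf R^d,\ a,b\in\mathbf R\}.
\end{aligned}
$$

We call the members of the first class *polytopes*. The other two classes are contained in $\text{2-HALFSPACE}^d$. For $k\ge2$, let $\mathrm{LC}_k(\mathcal C)$ be the worst-case number of steps of the best learner for $\mathcal C$ whose hypotheses lie in $k\text{-HALFSPACE}^d$. Let $\text{LC-MEMB}_k(\mathcal C)$ be the same quantity when membership queries are allowed. Both are nonincreasing in $k$. Logarithms are to base 2.

One halfspace can be learned from $O(d^2\log d)$ counterexamples, with halfspaces as hypotheses (Maass & Turán, 1994b). Maass and Turán (1994a) proved that learning two halfplanes on an $n\times n$ grid, with hypotheses of the same kind, requires $\Omega(n)$ counterexamples. They asked whether $\mathrm{LC}_2(\text{2-HALFSPACE}^d)$ is polynomial in $d$, and singled this out as one of their two most important open problems.

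We show that the answer is negative for every polynomial $k$ and far beyond, and that membership queries do not change it. There is a constant $c>0$ such that, for all sufficiently large $d$,

$$
\begin{aligned}
\mathrm{LC}_k(\text{2-MAJORITY}^d)&\ge 2^{cd^{1/7}} &&\text{for } k\le 2^{cd^{1/7}} &&\text{(section 3)},\\
\text{LC-MEMB}_k(\text{2-HALFSPACE}^d)&\ge 2^{cd^{1/9}} &&\text{for } k\le 2^{cd^{1/9}} &&\text{(section 4)},\\
\text{LC-MEMB}_k(\text{SLAB}^d)&\ge 2^{2^{\frac12\sqrt{\log d}}} &&\text{for } k\le 2^{2^{\frac12\sqrt{\log d}}} &&\text{(section 5)}.
\end{aligned}
$$

The last two bounds use targets with exponentially large weights. Section 6 lists open problems.

The second bound is the main result. Every subset of the cube is an intersection of $2^d$ halfspaces, and with arbitrary hypotheses the halving algorithm needs $O(d^2)$ steps. Hence the least possible value of the larger of the two resources, steps and halfspaces, is $2^{d^{\Theta(1)}}$. We do not determine the exponent. The difficulty disappears for hypotheses with several convex pieces: unions of $d$ small polytopes allow learning in $O(d^3)$ steps (section 2).

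The proof also has a geometrical consequence. By Kirchberger's theorem (1903), a subset of the cube that agrees with some halfspace on every $d+2$ points is itself cut out by a halfspace. We construct a subset that agrees with some intersection of two halfspaces on every $2^{cd^{1/9}}$ points, but is not an intersection of $2^{cd^{1/9}}$ halfspaces. In the terminology of Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins (1996), intersections of halfspaces do not have polynomial certificates, already for targets of size two.

The closest earlier hardness results concern computation time and depend on complexity assumptions. Blum and Rivest (1992) treated two halfspaces with hypotheses of the same kind. Khot and Saket (2011) proved hardness of pac-learning two halfspaces with any function of a constant number of halfspaces. Aizenstein, Hegedűs, Hellerstein, and Pitt (1998) allowed membership queries, for proper learning of three or more halfspaces. In the pac-model the difficulty is purely computational, since polynomially many examples suffice. Alman, Patel, and Servedio (2026) learn two halfspaces in that model in time $2^{\tilde O(\sqrt d)}$, and Patel and Vempala (2026) obtain such a bound with polytopes as hypotheses under a margin assumption.

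Among unconditional results, Sherstov (2013) and Bun and Juvekar (2026) show that low-degree polynomials and low-dimensional linear classifiers cannot *represent* all intersections of two halfspaces. Our hypotheses represent every target exactly. Hellerstein, Kletenik, Sellie, and Servedio (2012), building on Angluin (1990), prove a trade-off between hypothesis size and counterexamples for DNF formulas with polynomially many terms, without membership queries. We know of no earlier unconditional superpolynomial bound for learning a constant number of halfspaces with an arbitrary polynomial number of them.

## 2. An adversary strategy against polytopes

Let $P,N\subseteq X^m$ be disjoint. A class $\mathcal C$ *$\varepsilon$-approximates* $(P,N)$ if there is a random concept $C\in\mathcal C$ with

$$\Pr[y\notin C]\le\varepsilon\ \text{ for each }y\in P,\qquad \Pr[y\in C]\le\varepsilon\ \text{ for each }y\in N.$$

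The pair is *$\alpha$-spread* if there is a probability distribution $\mu$ on $N$ such that $\mu\{y\mid h(y)<0\}<\alpha$ for every affine $h$ that is nonnegative on $P$.

For the classes considered here, both properties pass from $(P,N)$ to $(P\times X^{d-m},N\times X^{d-m})$. Indeed, one lets the concepts ignore the new coordinates and fixes these coordinates to 1 in $\mu$. It therefore suffices to construct pairs in some dimension $m\le d$.

The following is the approximate fingerprint argument of Angluin (1990).

**Lemma 1.** Suppose that $(P,N)$ is $\alpha$-spread and is $\varepsilon$-approximated by $\mathcal C$. If $k\le1/\alpha$, then $\mathrm{LC}_k(\mathcal C)\ge1/\varepsilon-1$. If in addition $P\cup N$ is the whole cube, then $\text{LC-MEMB}_k(\mathcal C)\ge1/\varepsilon-1$.

**Proof.** If the hypothesis $H$ misses a point of $P$, the adversary returns that point. Otherwise all $k$ halfspaces of $H$ contain $P$, so together they exclude a set of $\mu$-measure less than 1. The adversary then returns a point of $H\cap N$. If $P\cup N$ is the whole cube, it answers a membership query with "yes" exactly on $P$.

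After $q<1/\varepsilon$ steps, the random concept contradicts some answer with probability at most $q\varepsilon<1$. Hence all $q$ answers are correct for some target. □

We need two tools for constructing spread pairs. Write $\|v\|$ for the Euclidean norm of a vector, and $\|F\|_p=(\mathbf E|F|^p)^{1/p}$ for a random variable. Bonami's inequality (Bonami, 1970; O'Donnell, 2014, theorem 9.21) states that a polynomial $F$ of degree at most $j$ in independent uniform signs satisfies

$$\|F\|_p\le(p-1)^{j/2}\|F\|_2\qquad(p\ge2).\tag{1}$$

Call a random vector $\psi$ *$(p,\sigma)$-bounded* if $\|\langle v,\psi\rangle\|_p\le\sigma\|v\|$ for all $v$. By (1), a uniform $x\in X^n$ is $(p,\sqrt p)$-bounded, and the vector $x^{(2)}:=(x_ix_j)_{i<j}$ is $(p,p)$-bounded. The next lemma records two standard consequences.

**Lemma 2.** Let $\psi$ be $(p,\sigma)$-bounded, with $p\ge2$.

a) For every $v$, $\Pr[\,|\langle v,\psi\rangle|>2\sigma\|v\|\,]\le2^{-p}$.

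b) For every event $A$ of probability at least $2^{-p}$, $\|\mathbf E[\psi\mid A]\|\le2\sigma$.

**Proof.** Part a) is Markov's inequality for the $p$-th power. For b), let $u=\mathbf E[\psi\mid A]$. Then
$$\|u\|^2=\mathbf E[\langle u,\psi\rangle\mid A]\le \Pr[A]^{-1/p}\,\|\langle u,\psi\rangle\|_p\le2\sigma\|u\|.\qquad\Box$$

Suppose now that the $m$ coordinates are partitioned into blocks, indexed by a set $I$. For $y\in X^m$, let $\pi(y)\in[-1,1]^I$ be the vector of block averages. For $u\in[-1,1]^I$, let $\iota(u)\in\mathbf R^m$ have the value $u_i$ throughout block $i$.

**Lemma 3.** If every block has at least $t$ coordinates, then $\iota(u)$ is a convex combination of points $y\in X^m$ such that $|\pi(y)_i-u_i|\le2/t$ for all $i$, and $\pi(y)_i=1$ whenever $u_i=1$.

**Proof.** If block $i$ has $b$ coordinates, round $b(1+u_i)/2$ randomly up or down to an integer, preserving its expectation. Put that many entries $+1$ in uniformly random positions of the block, and $-1$ elsewhere. The resulting point always has the stated properties, and its expectation is $\iota(u)$. □

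**Remarks.** 1. The lower bounds obtained from lemma 1 extend to randomized learners. Use the random concept as the target, and let the environment follow the adversary as long as its answers are truthful. For every outcome of the learner's coins, the first $q$ answers are truthful with probability at least $1-q\varepsilon$.

2. The sampling method of Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996) gives the upper bound for unions of polytopes mentioned in the introduction. Let $\varepsilon=1/(8d)$. Call a point *settled* if all but at most an $\varepsilon$-fraction of the remaining candidates in $\text{2-HALFSPACE}^d$ agree on it. Draw $d$ groups of $d$ independent random candidates, intersect each group, and let $H$ be the union of these intersections. At a settled point, $H$ disagrees with the majority with probability at most $\max\{(d\varepsilon)^d,d\varepsilon^d\}\le8^{-d}$. So some such $H$ agrees with the majority at all settled points. Every counterexample to it removes at least an $\varepsilon$-fraction of the candidates. There are initially $2^{O(d^2)}$ candidates, so $O(d^3)$ steps suffice.

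## 3. The difficulty of learning two majority gates

**Theorem 1.** For all integers $L,\ell\ge2$ and $d\ge2^{35}L^5\ell^2$,
$$\mathrm{LC}_{2^\ell}(\text{2-MAJORITY}^d)\ge2^{L-1}-1.$$

Taking $L=\ell$ gives the first bound of the introduction. Taking $L=\Theta(\log d)$ shows that a learner with polynomially many counterexamples needs $2^{\Omega(\sqrt d/\log^{5/2}d)}$ halfspaces.

**Proof.** Each target will project the cube to a plane and accept a wedge in that plane. Under all these projections, $N$ lands on a parabola. The wedge has its apex above the vertex of the parabola and is so steep that it meets the parabola only far away. An average of a large part of $N$, however, almost always lands above the apex, inside the wedge. The set $P$ will contain rounded versions of all these averages.

Set
$$t:=128L,\qquad n:=t^2\ell,\qquad K:=\lceil\sqrt{Ln}\,\rceil\le2\sqrt{Ln}\le n/2.$$
We use one block of $tn/4$ coordinates, a block of $tK$ coordinates for each $1\le i\le n$, and a block of $t$ coordinates for each pair $1\le i<j\le n$. The dimension is
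$$m=t\left(\frac n4+Kn+\binom n2\right)\le tn^2=2^{35}L^5\ell^2.$$
Write $\pi(y)=(v_0,v',v'')$ according to the three kinds of blocks, and define
$$
\begin{aligned}
N&:=\{\iota(1,x,x^{(2)})\mid x\in X^n\},\\
P&:=\{y\in X^m\mid v_0=1,\ \|v'\|\le4\sqrt n/t,\ \|v''\|\le4n/t\}.
\end{aligned}
$$
These sets are disjoint, since $\|v'\|=\sqrt n$ on $N$. For a uniformly random $w\in X^n$, let
$$C_w:=\left\{y\in X^m\ \middle|\ \frac n4v_0+\langle v'',w^{(2)}\rangle\ge K\,|\langle v',w\rangle|\right\}.$$
This condition is a conjunction of two homogeneous linear inequalities in $y$. After multiplication by $t$, all their coefficients are $\pm1$, by the choice of the block sizes. Thus $C_w\in\text{2-MAJORITY}^m$.

**Claim 1.** If $y\in N$, then $\Pr[y\in C_w]\le2^{-L}$.

**Proof of claim 1.** Let $y=\iota(1,x,x^{(2)})$ and $z=\langle x,w\rangle$. Then $\langle x^{(2)},w^{(2)}\rangle=(z^2-n)/2$. So $y\in C_w$ means that $z^2/2-n/4\ge K|z|$, which implies $|z|>2K\ge2\sqrt L\,\|x\|$. Apply lemma 2a to $w$ with $p=L$. □

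**Claim 2.** If $y\in P$, then $\Pr[y\notin C_w]\le2^{1-L}$.

**Proof of claim 2.** Apply lemma 2a to $w$ and to $w^{(2)}$ with $p=L$. With probability at least $1-2^{1-L}$ we have both
$$K|\langle v',w\rangle|\le2\sqrt{Ln}\cdot2\sqrt L\cdot\frac{4\sqrt n}t=\frac n8,\qquad |\langle v'',w^{(2)}\rangle|\le2L\cdot\frac{4n}t=\frac n{16}.$$
Since $n/4-n/16>n/8$, these inequalities imply $y\in C_w$. □

**Claim 3.** The pair $(P,N)$ is $2^{-\ell}$-spread.

**Proof of claim 3.** Let $\mu$ be uniform on $N$, and let $h$ be affine and nonnegative on $P$. Suppose that the set $A$ of those $x\in X^n$ with $h(\iota(1,x,x^{(2)}))<0$ has probability at least $2^{-\ell}$. Let $u=(1,u',u'')$ be the average of $(1,x,x^{(2)})$ over $A$. Then $h(\iota(u))<0$. Lemma 2b with $p=\ell$ gives
$$\|u'\|\le2\sqrt\ell=2\sqrt n/t,\qquad\|u''\|\le2\ell\le2n/t.$$
Changing every entry by at most $2/t$ increases these norms by at most $2\sqrt n/t$ and $2n/t$, respectively. By lemma 3, $\iota(u)$ is therefore a convex combination of points of $P$. Hence $h(\iota(u))\ge0$, a contradiction. □

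The theorem follows from the three claims and lemma 1. □

## 4. Learning with membership queries

The preceding adversary has no safe answer to a membership query outside $P\cup N$. We will add coordinates that contain a proof that a point lies in $P\cup N$. Points without a valid proof will be negative for all targets. Validity is expressed by one linear equation, which two halfspaces can enforce in addition to their original task.

The difficulty is that the learner's halfspaces also see the proof. An ordinary proof would have a coordinate that tells $P$ from $N$, and the pair would no longer be spread. The next theorem provides proofs that are of almost no use to a halfspace.

**Theorem 2.** There is a constant $c_1$ with the following property. Let $\ell\ge1$ be an integer and let $(P,N)$ be a $2^{-\ell}$-spread pair in $X^m$. Suppose that $S:=P\cup N$ is recognized by a Boolean circuit with at most $s$ gates of fan-in two, where $s\ge m$. Then there are $d$ with $m\le d\le c_1s\ell^2$ and an affine function $e$ on $\mathbf R^d$ with integer coefficients such that:

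a) the projection of $\hat S:=\{z\in X^d\mid e(z)=0\}$ to the first $m$ coordinates is $S$;

b) if $\hat P$ consists of the points of $\hat S$ that project into $P$, then $(\hat P,X^d-\hat P)$ is $c_1\ell2^{-\ell}$-spread.

Several ingredients have precedents. Angluin and Kharitonov (1995) neutralized membership queries with signatures, under a cryptographic assumption. Attached proofs turn partial functions into total ones in the work of Aaronson, Ben-David, and Kothari (2016). Equations over nonabelian groups are known to encode circuits (Goldmann & Russell, 2002). The randomization of group products is due to Kilian (1988), and Miles and Viola (2013) used it to protect computations against leakage, in the line of work of Ishai, Sahai, and Wagner (2003). Here a proof is arranged so that its nonlinear dependence on the input can be moved to any one of many strips. Averaging over that strip removes the dependence, and for almost every proof some strip can be averaged without increasing a given affine function.

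**Proof.** We first translate the circuit into equations. Let $G$ be the group of order eight on $\mathbf F_2^3$ with product
$$(x_1,x_2,x_3)(x_1',x_2',x_3')=(x_1+x_1',\ x_2+x_2',\ x_3+x_3'+x_1x_2').$$
Write $1$ for its identity, and put $U=(1,0,0)$, $V=(0,1,0)$, $Z=(0,0,1)$. The commutator $[x,x']:=(x'x)^{-1}xx'$ equals $Z^{x_1x_2'+x_1'x_2}$.

**Claim 1.** There is a system of $O(s)$ equations of the form $g_ag_b=g_{a'}g_{b'}$, in unknowns $g_v\in G$, with the following properties. Some unknowns, called *public*, have prescribed values, each depending on at most one coordinate of $y\in X^m$. The system has a solution with these prescribed values if and only if $y\in S$.

**Proof of claim 1.** Convert the circuit into one with $O(s)$ NAND gates. For every input or gate $\nu$, introduce unknowns $U_\nu,V_\nu,Z_\nu$ and require
$$[U_\nu,U]=1,\qquad[V_\nu,V]=1,\qquad[U_\nu,V]=Z_\nu,\qquad[U,V_\nu]=Z_\nu.$$
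These conditions hold exactly when $U_\nu=(\beta_\nu,0,*)$, $V_\nu=(0,\beta_\nu,*)$, and $Z_\nu=Z^{\beta_\nu}$ for some bit $\beta_\nu$. For a gate $\nu$ with inputs $\nu',\nu''$, require $Z_\nu=Z\,[U_{\nu'},V_{\nu''}]$. This says that $\beta_\nu=1+\beta_{\nu'}\beta_{\nu''}$ in $\mathbf F_2$. Prescribe $Z_\nu=Z^{(1+y_j)/2}$ for the $j$-th input and $Z_\nu=Z$ for the output gate.

Treat the constants $1,U,V,Z$ as public unknowns, and give each commutator its own unknown. A condition $[x,x']=x''$ is expressed with a new unknown $f$ by $x'x=f\cdot1$ and $xx'=fx''$. The remaining conditions take the required form after padding with $1$. □

Every unknown occurs in an equation. For each $y\in S$, fix one solution $(g_v(y))_v$.

*The graph.* Let $r$ be a positive integer, to be chosen at the end, and let $R:=4r+1$. Start with a vertex $o$. For each unknown $v$, add a directed path of $R$ edges from $o$ back to $o$, through new vertices $(v,1),\dots,(v,R-1)$.

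For each equation $g_ag_b=g_{a'}g_{b'}$, add a grid with vertices $(p,q)$, where $0\le p,q\le R$. Horizontal edges go from $(p,q-1)$ to $(p,q)$, and vertical edges from $(p-1,q)$ to $(p,q)$. Identify the top side $p=0$ with the path of $a$, the right side $q=R$ with that of $b$, the left side $q=0$ with that of $a'$, and the bottom side $p=R$ with that of $b'$. These identifications respect directions. The *cell* in row $p$ and column $q$ is the unit square with lower right corner $(p,q)$.

*The constraints.* The variables are $y$, a label $\lambda(u\to u')\in G$ for each edge, and elements $\tau_{v,1},\dots,\tau_{v,R-1}\in G$ for each public $v$. There are two kinds of constraints.

(i) In each cell, the labels satisfy $\text{top}\cdot\text{right}=\text{left}\cdot\text{bottom}$.

(ii) For public $v$ and $1\le q\le R$, the product of $\tau_{v,q-1}$ and the $q$-th label on the path of $v$ is $\tau_{v,q}$. Here $\tau_{v,0}$ stands for $1$, and $\tau_{v,R}$ stands for the prescribed value of $v$.

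Under (i), any two directed paths between the same two positions of a grid have the same product of labels. So the products along the paths of the unknowns satisfy all equations. Under (ii), the public unknowns also have their prescribed values. Thus the constraints imply $y\in S$.

A point $z\in X^d$ consists of $y$ and one further coordinate for each pair of a constraint and a satisfying assignment to its variables. We read such a coordinate $z_j$ as the indicator $(1+z_j)/2$. Each constraint has at most four variables, so $d=O(sR^2)$. Impose the following linear equations.

- The indicators of each constraint sum to 1.
- If two constraints share a variable, then for each value of that variable, their sums of indicators assigning this value are equal.
- If a constraint involves $y_j$, then its indicators assigning $y_j=1$ sum to $(1+y_j)/2$.

Their solutions in $X^d$ correspond exactly to the assignments that satisfy all constraints. Write the equations as $e_1=0,e_2=0,\dots$ with integer coefficients. Put $e:=\sum_jM^je_j$, where the integer $M$ exceeds every $|e_j|$ on $X^d$. If $e(z)=0$, then a first nonzero $e_j(z)$ would be divisible by $M$, which is impossible. So on the cube, $e$ vanishes exactly where all $e_j$ do.

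*The labelings.* For $y\in S$, call $\lambda$ *$y$-admissible* if it satisfies (i) and its product along the path of each unknown $v$ is $g_v(y)$. Such a labeling determines the elements $\tau_{v,q}$ through (ii), and hence a point $z(y,\lambda)\in\hat S$.

Let $J:=\{3,7,\dots,4r-1\}$. For $i\in J$ define $\lambda_{y,i}$ in the grid of $g_ag_b=g_{a'}g_{b'}$ as follows.

- The edge from $(p,i-1)$ to $(p,i)$ has label $g_a(y)$ if $p<i$, and $g_{b'}(y)$ if $p\ge i$.
- The edge from $(i-1,q)$ to $(i,q)$ has label $g_{a'}(y)$ if $q<i$, and $g_b(y)$ if $q\ge i$.
- All other edges have label $1$.

Every side identified with the path of $v$ receives $g_v(y)$ on its $i$-th edge and $1$ elsewhere, so the definition respects the identifications. In the cell in row $i$ and column $i$, condition (i) is the equation itself. In every other cell it holds identically. Thus $\lambda_{y,i}$ is $y$-admissible, which completes the proof of a).

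Let $\Gamma$ be the set of maps $\gamma$ from the vertices to $G$ with $\gamma(o)=1$. Define
$$\lambda^\gamma(u\to u'):=\gamma(u)^{-1}\lambda(u\to u')\gamma(u').$$
Products along paths telescope, so this operation preserves $y$-admissibility. Moreover, $(\lambda^\eta)^\gamma=\lambda^{\eta\gamma}$, where $\eta\gamma$ is the pointwise product.

**Claim 2.** If $\lambda$ and $\lambda'$ are $y$-admissible, then $\lambda'=\lambda^\eta$ for some $\eta\in\Gamma$.

**Proof of claim 2.** For a position $u$ in a grid, let $W(u)$ and $W'(u)$ be the products under $\lambda$ and $\lambda'$ along a directed path from $(0,0)$ to $u$. Set $\eta(u):=W(u)^{-1}W'(u)$.

Suppose that $u$ is the $q$-th vertex on a side identified with the path of $v$. Then $\eta(u)=w^{-1}w'$, where $w,w'$ are the products of the first $q$ labels of that path under $\lambda,\lambda'$. This is immediate on the top and left sides. On the right and bottom sides, the common initial factor $g_a(y)$ or $g_{a'}(y)$ cancels. The value is $1$ for $q=0$ and for $q=R$. Hence $\eta$ respects the identifications and belongs to $\Gamma$.

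On each edge we have $\lambda(u\to u')=W(u)^{-1}W(u')$. Therefore $\lambda^\eta(u\to u')=W'(u)^{-1}W'(u')=\lambda'(u\to u')$. □

*The strips.* The *levels* of the vertex at position $(p,q)$ of a grid are those of the numbers $p,q$ that lie in $\{1,\dots,R-1\}$. This respects the identifications: $(v,q)$ has the single level $q$, and $o$ has none. For $i\in J$, let $T_i$ be the set of vertices that have a level in $\{i-1,i\}$. For a function $F$ on $\Gamma$, let $E_iF$ be its average over the values of $\gamma$ on $T_i$, with the other values held fixed.

Fix an affine function $h$ on $\mathbf R^d$ that is nonnegative on $\hat P$, and put
$$F_{y,i}(\gamma):=h\big(z(y,\lambda_{y,i}^\gamma)\big).$$
On $\hat S$, the function $h$ is an affine function of $y$ plus one *term* for each constraint. Each term depends only on the values of the variables of its constraint.

**Claim 3.** For fixed $i\in J$ and $\gamma\in\Gamma$, the function $y\mapsto(E_iF_{y,i})(\gamma)$ on $S$ is the restriction of an affine function, and it is nonnegative on $P$.

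**Proof of claim 3.** For $y\in P$ it is an average of values of $h$ on $\hat P$, and so is nonnegative. To see that it is affine, consider the terms separately.

A cell outside row $i$ and column $i$ has all four labels equal to $1$ under $\lambda_{y,i}$. Its term does not depend on $y$.

A cell in row $i$ or column $i$ has all its corners in $T_i$. Since $3\le i\le R-2$, it meets at most one side of its grid, so its corners are four distinct vertices. With $W$ defined for $\lambda_{y,i}$ as in claim 2, its labels under $\lambda_{y,i}^\gamma$ are
$$\big(W(u)\gamma(u)\big)^{-1}\big(W(u')\gamma(u')\big).$$
When we average over $T_i$, the four elements $W(u)\gamma(u)$ are independent and uniform, whatever $y$ is. So the averaged term does not depend on $y$.

For a constraint (ii), the values of its variables are determined by $i$, $\gamma$, and at most one fixed coordinate $y_j$. Its averaged term is thus a function of $y_j$ alone, and every function of one sign is affine. □

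Let $F_y:=F_{y,3}$ and $\theta:=(1-3^{-24}/4)^{1/2}<1$.

**Claim 4.** For each $y\in S$ and a uniformly random $\gamma\in\Gamma$,
$$\Pr[F_y<0]\le\theta^r+\sum_{i\in J}\Pr[E_iF_y<0].$$

**Proof of claim 4.** Put $\xi_i:=F_y-E_iF_y$. If $F_y<0$ and $\xi_i\ge0$, then $E_iF_y<0$. It therefore suffices to show that the $r$ variables $\xi_i$ are all negative with probability at most $\theta^r$.

The term of a cell depends on $\gamma$ only at its corners. The term of a constraint (ii) depends on $\gamma$ only at the two ends of its edge, because the products $\tau_{v,q}$ telescope. Encode each $\gamma(u)$, $u\ne o$, by three independent uniform signs. Then $\xi_i$ is a polynomial of degree at most 12 with mean zero.

If $\xi_i$ is not identically zero, Hölder's inequality and (1) give
$$\|\xi_i\|_1\ge\|\xi_i\|_2^3/\|\xi_i\|_4^2\ge3^{-12}\|\xi_i\|_2 .$$
By the Cauchy–Schwarz inequality,
$$\tfrac12\|\xi_i\|_1=\mathbf E\max(\xi_i,0)\le\|\xi_i\|_2\Pr[\xi_i>0]^{1/2}.$$
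Hence $\Pr[\xi_i<0]\le\theta^2$. This bound also holds if $\xi_i$ is identically zero.

Terms that involve no vertex of $T_i$ cancel in $\xi_i$. If a cell or an edge has a vertex in $T_i$, then each of its vertices has a level in $\{i-2,\dots,i+1\}$. So $\xi_i$ depends only on vertices with such a level. These intervals are disjoint for different $i\in J$, and a vertex has at most two levels. Thus each $\gamma(u)$ affects at most two of the $\xi_i$.

We now use the following case of the generalized Hölder inequality of Finner (1992). If events $B_i$ are determined by independent random variables, each of which affects at most two of the events, then $\Pr[\bigcap_iB_i]\le\prod_i\Pr[B_i]^{1/2}$. For $B_i=\{\xi_i<0\}$ this gives the bound $\theta^r$. □

We can now prove b). Let $\mu$ witness that $(P,N)$ is $2^{-\ell}$-spread. Let $\hat\mu$ be the distribution of $z(y,\lambda_{y,3}^\gamma)$, where $y$ is drawn from $\mu$ and $\gamma$ is independent and uniform. It does not depend on $h$, and it is supported outside $\hat P$.

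For fixed $y$ and $i$, claim 2 gives $\eta\in\Gamma$ with $F_{y,i}(\gamma)=F_y(\eta\gamma)$. Multiplication by $\eta$ permutes the values at each vertex separately. Hence $(E_iF_{y,i})(\gamma)=(E_iF_y)(\eta\gamma)$, and $E_iF_{y,i}$ has the same distribution as $E_iF_y$. Averaging claim 4 over $y$, and then using claim 3, we obtain
$$\hat\mu\{h<0\}\le\theta^r+\sum_{i\in J}\mathbf E_\gamma\,\mu\{y\mid(E_iF_{y,i})(\gamma)<0\}<\theta^r+r2^{-\ell}.$$
Choose $r:=\lceil\ell/\log(1/\theta)\rceil=O(\ell)$. The right side is then at most $(r+1)2^{-\ell}$, and $d=O(s\ell^2)$. □

**Theorem 3.** There is a constant $c_2$ such that, for all integers $L,\ell\ge2$ and $d\ge c_2L^5\ell^4$,
$$\text{LC-MEMB}_{2^\ell}(\text{2-HALFSPACE}^d)\ge2^{L-1}-1.$$

Taking $L=\ell$ gives the second bound of the introduction. Taking $L=\Theta(\log d)$ shows that a learner with polynomially many steps needs $2^{\Omega(d^{1/4}/\log^{5/4}d)}$ halfspaces.

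**Proof.** Choose an integer $\ell'$ with $\ell\le\ell'=O(\ell)$ and $c_1\ell'2^{-\ell'}\le2^{-\ell}$. Take the pair $(P,N)$ from the proof of theorem 1 with parameters $L,\ell'$. Its dimension is $m=O(L^5\ell^2)$.

Both sets have circuits of size $O(m)$. For $N$, check that all blocks are constant, that the first has value 1, and that the value of block $(i,j)$ is the product of those of blocks $i$ and $j$. For $P$, check the first block and compare two sums of squared block sums with fixed thresholds. The sum of a block of size $b$ and its square can be computed with $O(b)$ gates. A balanced tree of adders then adds the squares with $O(\log b)$ gates per block.

Theorem 2 yields $e$ and $\hat P$ in some dimension $d'=O(L^5\ell^4)$ such that $(\hat P,X^{d'}-\hat P)$ is $2^{-\ell}$-spread. Write $C_w=\{y\mid h_1(y)\ge0,\ h_2(y)\ge0\}$, and let $B$ exceed $|h_1|$ and $|h_2|$ on $X^m$. With $y$ denoting the first $m$ coordinates of $z$, define
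$$\hat C_w:=\{z\in X^{d'}\mid h_1(y)+Be(z)\ge0,\ \ h_2(y)-Be(z)\ge0\}.\tag{2}$$
If $e(z)\ne0$, then $|e(z)|\ge1$ and one of the inequalities fails. If $e(z)=0$, then $y\in P\cup N$, and $z\in\hat C_w$ exactly when $y\in C_w$. So $\text{2-HALFSPACE}^{d'}$ $2^{1-L}$-approximates $(\hat P,X^{d'}-\hat P)$. The two sets cover the cube, and lemma 1 applies with membership queries. □

**Corollary.** There is $c>0$ such that for every sufficiently large $d$ some set $F\subseteq X^d$ has both of the following properties.

a) For each $Y\subseteq X^d$ with $|Y|\le2^{cd^{1/9}}$, there is $C\in\text{2-HALFSPACE}^d$ with $C\cap Y=F\cap Y$.

b) $F\notin k\text{-HALFSPACE}^d$ for $k\le2^{cd^{1/9}}$.

**Proof.** Take $L=\ell=\lfloor(d/c_2)^{1/9}\rfloor$ and $F=\hat P\times X^{d-d'}$. A union bound over $Y$ gives a). Since $(F,X^d-F)$ is $2^{-\ell}$-spread, b) holds as well. □

**Remark.** Theorem 3 also holds over each grid $\{0,\dots,n-1\}^d$ with $n\ge2$, with $2c_2$ in place of $c_2$. Identify the cube with $\{0,1\}^{d'}$ and embed it by the affine map $z\mapsto(z,\mathbf 1-z)$. Within the grid, its image is defined by the equations $z_j+z_{d'+j}=1$. These can be combined into one equation and enforced as in (2).

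## 5. The complexity of learning slabs

A single equation $\langle w,x\rangle=a$ can be learned from at most $d+1$ counterexamples. The learner proposes the affine hull of the positive examples, which on the cube is described by one equation. We show that replacing the equation by an interval condition destroys polynomial learnability, even with large polytopes as hypotheses.

**Theorem 4.** For all sufficiently large $d$ and all $2\le k\le 2^{2^{\frac12\sqrt{\log d}}}$,
$$\text{LC-MEMB}_k(\text{SLAB}^d)\ge2^{2^{\frac12\sqrt{\log d}}}.$$

**Proof.** A slab depends on only one linear form, so the parabola of section 3 is not available. We use divisibility to keep the points of $N$ out of the slab.

Let $r\ge5$, $L:=2^{r-4}$, $I:=\mathbf F_2^{r^2}$, and $t:=|I|$. Let $\mathcal G$ be the space of multilinear polynomials over $\mathbf F_2$ in $r^2$ variables that have degree less than $r$. Divide the variables into $r$ groups of size $r$, and let $f$ be the sum of the $r$ products of these groups. For any polynomial $g$ put $\chi(g):=((-1)^{g(\omega)})_{\omega\in I}$. The first claim is a special case of the calculation behind the divisibility theorems of Ax (1964) and McEliece (1972).

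**Claim 1.** For every $g\in\mathcal G$, the sum $\sum_{\omega\in I}(-1)^{f(\omega)+g(\omega)}$ is an odd multiple of $2^r$.

**Proof of claim 1.** View each monomial $\rho$ of $f+g$ as an integer-valued function with values 0 and 1. Then $(-1)^{f+g}=\prod_\rho(1-2\rho)$. Expand the product and sum over $\omega$. A set $T$ of monomials that together contain $j$ variables contributes $\pm2^{|T|+r^2-j}$.

If $|T|>r$, the exponent exceeds $r$. If $|T|<r$, it is at least $|T|+r(r-|T|)>r$. If $|T|=r$, it is at least $r$, with equality exactly when $T$ covers all variables. This requires $r$ monomials of degree $r$, so $T$ must be the set of monomials of $f$. Thus exactly one contribution is $\pm2^r$, and all others are divisible by $2^{r+1}$. □

**Claim 2.** For a uniform $g\in\mathcal G$, both $\chi(g)$ and $\chi(f+g)$ are $(L,\sqrt L)$-bounded.

**Proof of claim 2.** The evaluation vectors of $\mathcal G$ form the Reed–Muller code of order $r-1$, whose dual has minimum distance $2^r$ (MacWilliams & Sloane, 1977, chapter 13). Hence any $2^r-1$ coordinates of either vector are independent uniform signs. Since $L$ is even and less than $2^r$, the $L$-th moment of each linear form is the same as for fully independent signs. Apply (1). □

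Use one block of $t$ coordinates for each $\omega\in I$, so that $m=t^2$. Define
$$N:=\{\iota(\chi(f+g))\mid g\in\mathcal G\},\qquad P:=\{y\in X^m\mid\|\pi(y)\|\le4\sqrt L\}.$$
These sets are disjoint, since $\sqrt t>4\sqrt L$. For a uniform $g'\in\mathcal G$, consider the slab
$$C_{g'}:=\{y\in X^m\mid|\langle\pi(y),\chi(g')\rangle|\le8L\}.$$
Since $8L<2^r$, claim 1 applied to $g+g'$ shows that this slab contains no point of $N$. By claim 2 and lemma 2a, it misses each fixed point of $P$ with probability at most $2^{-L}$.

The pair $(P,N)$ is $2^{-L}$-spread. Indeed, suppose that an affine $h$ is negative on at least a $2^{-L}$-fraction of $N$, and let $\iota(u)$ be the average of these points. Lemma 2b gives $\|u\|\le2\sqrt L$. The rounding of lemma 3 increases the norm by at most $2/\sqrt t\le2\sqrt L$. So $\iota(u)$ lies in the convex hull of $P$, and $h$ is negative somewhere on $P$.

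The set $P$ has a circuit of size $O(m)$, as in the proof of theorem 3. So does $N$: check that all blocks are constant, and then check at most $t$ parity conditions on their $t$ values. Theorem 2 therefore gives a $c_1L2^{-L}$-spread pair $(\hat P,X^{d'}-\hat P)$ with $d'=O(t^2L^2)$. For large $r$ we have $d'\le2^{3r^2}$.

Apply construction (2) to $C_{g'}$. The sum of the two affine functions is constant before the construction and is unchanged by it, so the result is again a slab. Thus $\text{SLAB}^{d'}$ $2^{-L}$-approximates the new pair. By lemma 1, at least $2^L-1$ steps are needed whenever $k\le2^L/(c_1L)$.

Finally, take $r=\lfloor\sqrt{(\log d)/3}\rfloor$. For large $d$ we have $d'\le d$ and $2^{\frac12\sqrt{\log d}}\le L/2$, and the theorem follows. □

## 6. Open problems

The constructions above leave the following questions unanswered.

1. What is the least $k$ for which $\mathrm{LC}_k(\text{2-HALFSPACE}^d)\le k$, and how much do membership queries reduce it? (Theorems 1 and 3 give the lower bounds $2^{\Omega(d^{1/7})}$ and $2^{\Omega(d^{1/9})}$.)
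2. Is $\text{LC-MEMB}_k(\text{2-MAJORITY}^d)$ polynomial in $d$ for some polynomial $k$? (Construction (2) needs large weights.)
3. Can the bound for slabs be raised to $2^{d^{\Omega(1)}}$?
4. How many polytopes of polynomial size must a hypothesis be allowed to unite for two halfspaces to be learnable in polynomially many steps? (One is not enough, and $d$ suffice.)
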